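# The Price of Synchrony in Sequential Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential testing of $K$ data streams, i.i.d. over time, is studied under control of the two familywise error rates at levels $\alpha$ and $\beta$. The price of synchrony is the factor by which the expected time of a joint decision exceeds the largest expected decision time of an asynchronous procedure. Let $r=\log K/|\log(\alpha\vee\beta)|$. For Gaussian streams with any known covariance, arbitrary composite hypotheses and arbitrary prior information, this factor is shown to be at most $(1+\sqrt r)^2$ under every parameter value. For worst-case expected times it is at most $4$, and at most $(1+\sqrt{r/(1+r)})^2$ when $r\ge1$. These bounds hold to first order as $\alpha,\beta\to0$, up to one observation, uniformly over all such problems, and they are sharp. For independent non-Gaussian streams with simple hypotheses and $\alpha=\beta$, the constant $4$ is replaced by a sharp ratio $\kappa$ of information numbers, and an explicit formula gives the optimal worst-case decision time within this ratio for every prior. In the same setting, ceasing to observe decided streams costs a fraction $O(\kappa\alpha)$ of that time if the levels are tripled. For dependent Gaussian streams it can cost as much as synchrony.

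## 1. Introduction

A trial with several endpoints, a sensor network and a genetic screen all produce many data streams, each with its own testing problem. Three kinds of sequential procedures have been studied for such data.

A *synchronous* procedure announces all decisions at one time (De and Baron, 2012; Song and Fellouris, 2017, 2019; He and Bartroff, 2021). An *eliminating* procedure gives each stream its own decision time and does not observe the stream afterwards (Bartroff and Song, 2014; Malloy and Nowak, 2014). A general *asynchronous* procedure gives each stream its own decision time and keeps observing all streams (Xing and Fellouris, 2023).

Xing and Fellouris (2023, Section 5.2) compared the first and third kinds for a fixed number $K$ of independent streams, with bounds on the number of signals. To first order as the error levels vanish, the best synchronous procedure takes as long as the slowest stream of the best asynchronous one. In their simulations with $K=10$, however, the synchronous procedure is often markedly slower than this limit predicts. They left open the comparison with eliminating procedures under prior information.

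An asynchronous procedure is charged $\max_k\mathrm E[T_k]$, and its synchronous version $\mathrm E[\max_kT_k]$. These can differ by a factor that grows with $K$. Moreover, for large $K$ and structured prior information, neither optimum is known in general. We therefore compare the optima without computing them, by transforming an arbitrary procedure of one kind into a procedure of another.

Let $r=\log K/|\log(\alpha\vee\beta)|$. Our results, stated here to first order as $\alpha,\beta\to0$, are the following.

1. In every Gaussian problem with known covariance, synchrony costs at most the factor $(1+\sqrt r)^2$, simultaneously under all parameter values (Theorem 5.1).
2. For worst-case expected times in the same problems, it costs at most $4$, however large $K$ is. For $r\ge1$ it costs at most $(1+\sqrt{r/(1+r)})^2$ (Theorem 5.2). Both laws are attained by independent streams with simple hypotheses (Theorem 5.3).
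3. For simple hypotheses with finite Kullback–Leibler numbers and $\alpha=\beta$, the worst-case price is bounded by a ratio of information numbers, for every prior. For independent streams the bound is sharp (Theorems 6.1 and 6.2).
4. For independent streams with simple hypotheses and $\alpha=\beta$, elimination is nearly free at tripled error levels. For dependent Gaussian streams it can cost the full price of synchrony (Theorems 7.1 and 7.2).

In particular, synchrony is asymptotically free in all Gaussian problems if and only if $\log K=o(|\log(\alpha\vee\beta)|)$.

The main obstacle is that familywise control at level $\alpha$ does not make the individual error probabilities of order $\alpha/K$, because errors may be strongly dependent. Making each decision more reliable and then applying a union bound therefore loses a factor that grows with $K$. We instead split the event of an error into disjoint events of a *first* error. Each new decision is obtained by comparing the conditional probabilities of two such events, selected by the decisions already made.

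Recent optimality results for synchronous procedures include those of Liu and Song (2026) and Xing (2026), and Xing and Fellouris (2026) treat asynchronous decisions under a sampling constraint. The many-stream results of Malloy and Nowak (2014) and Xing and Fellouris (2022) concern procedures that test each stream from its own data. These works do not compare the three kinds of procedures uniformly in $K$ and in the prior.

Several ingredients are known. For two simple Gaussian hypotheses, the constant $4$ and the form $(1+\sqrt{\cdot})^2$ appear in the classical comparison of Wald's test with the fixed-sample-size test (Bechhofer, 1960; Xing and Fellouris, 2022, Section II.E). Liu, van Handel and Verdú (2018) smoothed tests by reverse hypercontractivity to prove converses in information theory. Here the smoothing is a conditional probability given a sufficient statistic, so it yields a procedure. First-error arguments are familiar from Holm (1979), deciding coordinates one after another from successive cancellation (Arıkan, 2009), and a rarely used final stage from Lorden (1983). The lower bounds in Section 6 use a standard change of measure (see Kaufmann, Cappé and Garivier, 2016).

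Section 2 formulates the problem. Sections 3 and 4 introduce and analyze three transformations of a given procedure. Section 5 contains the Gaussian theory, Section 6 treats other distributions, and Section 7 treats eliminating procedures. Section 8 lists open problems. All proofs are in Appendices A–E.

We write $[K]=\{1,\dots,K\}$, $x\vee y=\max\{x,y\}$ and $\mathrm E[Y;\Gamma]=\mathrm E[Y\mathbf 1_\Gamma]$. The relations $x\lesssim y$, $x\gtrsim y$ and $x\sim y$ mean that $\limsup x/y\le1$, $\liminf x/y\ge1$ and $\lim x/y=1$.

## 2. Problem formulation

The vectors $X(n)=(X_1(n),\dots,X_K(n))$, $n\in\mathbb N$, are i.i.d. under $\mathrm P_\theta$, where $\theta\in\Theta$ is unknown. Each $\theta$ determines a set of *signals* $A(\theta)\subseteq[K]$. The set $\Theta$ and the map $A(\cdot)$ encode both the hypotheses and the prior information. Let $\mathcal F(n)$ be generated by $X(1),\dots,X(n)$ and an independent randomization $\xi$.

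A *procedure* $\chi=(\mathbf T,\mathbf D)$ consists of $\{\mathcal F(n)\}$-stopping times $T_k\in\mathbb N\cup\{\infty\}$ and $\mathcal F(T_k)$-measurable decisions $D_k\in\{0,1\}$, $k\in[K]$. No decision is made in stream $k$ when $T_k=\infty$. We write $\mathbf D=A$ if all decisions are made and $A=\{k:D_k=1\}$. The class $\Delta(\alpha,\beta)$ consists of the procedures such that, for every $\theta\in\Theta$,
$$
\mathrm P_\theta(\exists\,k\notin A(\theta):D_k=1)\le\alpha,\qquad
\mathrm P_\theta(\exists\,k\in A(\theta):D_k=0)\le\beta .
$$

A procedure is *synchronous* if $T_1=\dots=T_K$. It is *eliminating* if, at each time $n$, it observes $X_k(n)$ only for the streams not decided before $n$. The optimal worst-case decision time is
$$
\mathcal L(\alpha,\beta)\equiv\inf_{\chi\in\Delta(\alpha,\beta)}\ \sup_{\theta\in\Theta}\ \max_{k\in[K]}\mathrm E_\theta[T_k].
$$
We denote by $\mathcal L^\circ$ and $\mathcal L''$ the same infimum over eliminating and over synchronous procedures, so that $\mathcal L\le\mathcal L^\circ\le\mathcal L''$. Finally, we set
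$$
\gamma\equiv|\log(\alpha\vee\beta)|,\qquad r\equiv\frac{\log K}{\gamma},\qquad
\phi(x)\equiv(1+\sqrt x)^2,\qquad \psi(x)\equiv\phi\Big(\frac{x}{1+x}\Big).
$$

### 2.1. Distributional assumptions

Each result uses one of the following assumptions.

**(G)** $X(n)\sim N(\theta,\Sigma)$, where $\Sigma$ is known and positive definite. The set $\Theta\subseteq\mathbb R^K$ and the map $A(\cdot)$ are arbitrary.

**(S)** The hypotheses are simple: $\Theta=\Pi\subseteq2^{[K]}$, $|\Pi|\ge2$, and $X(n)$ has a known density $f_A$ when the set of signals is $A$. For $A\ne C$, the numbers
$$
I_{A,C}\equiv\int f_A\log\frac{f_A}{f_C},\qquad b_{A,C}\equiv-\log\int\sqrt{f_Af_C}
$$
are positive and finite.

**(P)** Assumption (S) holds and the streams are independent. Stream $k$ has density $f_k^1$ as a signal and $f_k^0$ otherwise, and the numbers
$$
I_k\equiv\int f_k^1\log\frac{f_k^1}{f_k^0},\qquad J_k\equiv\int f_k^0\log\frac{f_k^0}{f_k^1},\qquad b_k\equiv-\log\int\sqrt{f_k^0f_k^1}
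$$
are positive and finite. In this case $I_{A,C}=\sum_{k\in A\setminus C}I_k+\sum_{k\in C\setminus A}J_k$.

## 3. The proposed procedures

We fix a procedure $\chi$ and build three new ones from it.

The first two constructions assume (G) and have a parameter $\delta\in(0,1/8]$. Let $S(n)=X(1)+\dots+X(n)$. For a real $n\ge1$ and $\Gamma\in\mathcal F(\lceil n\rceil)$, set
$$
Q_n(\Gamma)\equiv\mathrm P_\theta\big(\Gamma\mid S(\lceil n\rceil)\big).
$$
We use the version given by the Gaussian bridge. It is a probability measure in $\Gamma$ and does not depend on $\theta$. Thus $Q_n(\Gamma)$ is a statistic: the probability of $\Gamma$ when $\chi$ is rerun on data resampled with the observed sum.

### 3.1. Smoothing

For $j\ge0$ and $h\ge1$, let
$$
n_j=(1+\delta)^j,\qquad \rho_h=(1+\delta)^{-h/2},\qquad
\eta_h=\exp\Big\{-(1-\delta)^2\gamma\,\frac{1-\rho_h}{1+\rho_h}\Big\}.
$$
The *smoothed procedure* $\hat\chi$ decides stream $k$ at time $\hat T_k=\lceil n_j\rceil$, where $j$ is the first index such that
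$$
Q_{n_j}(T_k\le n_{j-h},\,D_k=i)\ge\eta_h\quad\text{for some }h\in[j]\text{ and }i\in\{0,1\}.\tag{3.1}
$$
Its decision is such an $i$, with ties resolved in favor of $0$.

### 3.2. Successive comparisons

Let $1\le s_1\le\dots\le s_K$ be given, and set $G_k^i=\{T_k\le s_k,\,D_k=i\}$. For $B\subseteq[k-1]$, define
$$
\Gamma_k^1(B)=G_k^1\setminus\bigcup_{j\in[k-1]\setminus B}G_j^1,\qquad
\Gamma_k^0(B)=G_k^0\setminus\bigcup_{j\in B}G_j^0 .
$$
Both events belong to $\mathcal F(\lfloor s_k\rfloor)$. The first increases with $B$ and the second decreases with $B$.

A *pass* with parameter $c\in[2/3,1]$ treats the streams in the order $1,\dots,K$. Stream $k$ is treated at time $\lceil m_k\rceil$, where
$$
m_k=(1+2\delta)^2(1+c)^2s_k .
$$
Let $B$ be the set of streams that the pass has declared to be signals so far. The pass selects an $i\in\{0,1\}$ such that
$$
Q_{m_k}\big(\Gamma_k^i(B)\big)\ge Q_{m_k}\big(\Gamma_k^{1-i}(B)\big)^{c^2},\tag{3.2}
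$$
with ties resolved in favor of $0$. If there is no such $i$, the pass is abandoned. A pass with $c=1$ is never abandoned.

### 3.3. Imputation

Assume (P). The *imputed procedure* $\chi^\circ$ runs $\chi$ with one change. After $\chi$ has made decision $i$ in stream $k$, the later observations of that stream are replaced by independent draws simulated from $f_k^i$. By construction, $\chi^\circ$ is eliminating.

## 4. Analysis

In the first two propositions, $\gamma_0(\delta)$ depends on $\delta$ alone. In particular, it does not depend on $K$, $\Sigma$, $\Theta$, $A(\cdot)$ or $\chi$.

**Proposition 4.1.** *Assume (G), $\chi\in\Delta(\alpha,\beta)$ and $\gamma\ge\gamma_0(\delta)$. Then $\hat\chi\in\Delta(\alpha,\beta)$. Moreover, for any $\theta$, $k$ and $s$ with $\mathrm P_\theta(T_k\le s)\ge\delta/2$,*
$$
\mathrm P_\theta\Big(\hat T_k>(1+\delta)^2(1+u)^2s+1\Big)\le\exp\{-(1-2\delta)^2\gamma u^2\},\qquad u\ge0.\tag{4.1}
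$$

*Proof.* See Appendix B.

Thus a low quantile of a decision time of $\chi$ controls the whole upper tail of the corresponding time of $\hat\chi$.

**Proposition 4.2.** *Assume (G), $\chi\in\Delta(\alpha,\beta)$ and $\gamma\ge\gamma_0(\delta)$, and let $\mathrm P_\theta(T_k\le s_k)\ge\delta/2$ for all $\theta$ and $k$. Under every $\theta$, a pass makes a type-I error with probability at most $\alpha/2$ and a type-II error with probability at most $\beta/2$. If $r\ge1$ and $c^2=r/(1+r)$, the pass is abandoned with probability at most $4e^{-\delta\gamma}$.*

*Proof.* See Appendix B.

**Proposition 4.3.** *Assume (P). For every procedure $\chi$, every $A\in\Pi$ and every $\mathbf n\in\mathbb N^K$,*
$$
\mathrm P_A(\mathbf T^\circ=\mathbf n,\ \mathbf D^\circ=A)=\mathrm P_A(\mathbf T=\mathbf n,\ \mathbf D=A).
$$

*Proof.* See Appendix B.

## 5. Comparison with synchronous procedures

In this section, $\gamma_0(\epsilon)$ depends on $\epsilon>0$ alone.

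### 5.1. The price under each parameter value

**Theorem 5.1.** *Assume (G) and $\gamma\ge\gamma_0(\epsilon)$. For every $\chi\in\Delta(\alpha,\beta)$ there is a $\hat\chi\in\Delta(\alpha,\beta)$ such that*
$$
\mathrm E_\theta\Big[\max_{k\in B}\hat T_k\Big]\le(1+\epsilon)\,\phi\Big(\frac{\log|B|}{\gamma}\Big)\max_{k\in B}\mathrm E_\theta[T_k]+1,
$$
*simultaneously for every $\theta\in\Theta$ and every nonempty $B\subseteq[K]$. In particular, some synchronous procedure in $\Delta(\alpha,\beta)$ has expected time at most $(1+\epsilon)\phi(r)\max_k\mathrm E_\theta[T_k]+1$ under every $\theta$.*

*Proof.* See Appendix C.

Taking $B=\{k\}$ shows that the bound on the last decision is obtained without slowing any individual decision to first order.

The same argument reduces the asynchronous problem to a fixed-sample one. Let $\mathcal M(\alpha,\beta)$ be the smallest $m$ for which some procedure in $\Delta(\alpha,\beta)$ has $T_k\in\{m,\infty\}$ and $\mathrm P_\theta(T_k=m)\ge1/2$ for all $k$ and $\theta$. Such a procedure looks at the data once and may abstain in each stream half of the time.

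**Corollary 5.1.1.** *Assume (G) and $\gamma\ge\gamma_0(\epsilon)$. Then $\mathcal L\le(1+\epsilon)\mathcal M+1$ and $\mathcal M\le(1+\epsilon)\mathcal L+1$.*

*Proof.* See Appendix C.

### 5.2. The price in the worst case

The factor $\phi(r)$ is unbounded in $K$. For worst-case expected times it can be replaced by a bounded one.

**Theorem 5.2.** *Assume (G) and $\gamma\ge\gamma_0(\epsilon)$.*

*(i) Let $\chi\in\Delta(\alpha,\beta)$ and $t_k\equiv\sup_\theta\mathrm E_\theta[T_k]<\infty$ for $k\in[K]$. Some procedure in $\Delta(\alpha,\beta)$ decides each stream $k$ at the deterministic time $\lceil(4+\epsilon)t_k\rceil$. Moreover, for every $K$,*
$$
\mathcal L''\le(4+\epsilon)\,\mathcal L+1 .
$$

*(ii) If $r\ge1$, that is, if $K\ge1/(\alpha\vee\beta)$, then*
$$
\mathcal L''\le(1+\epsilon)\,\psi(r)\,\mathcal L+1 .
$$
*When $\mathcal L<\infty$, this bound is met by a synchronous procedure with two possible stopping times.*

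*Proof.* See Appendix C.

### 5.3. Sharpness

**Theorem 5.3.** *Let the streams be independent, with law $N(\sqrt2,1)$ for signals and $N(0,1)$ otherwise. Let $\alpha=\beta\to0$, with $K$ depending on $\alpha$.*

*(i) Suppose that $\Pi=\{A:|A|\le1\}$ and that $r$ stays bounded. Some procedure in $\Delta(\alpha,\alpha)$ has $\max_k\mathrm E_\emptyset[T_k]\lesssim\gamma$, whereas every synchronous one has $\mathrm E_\emptyset[T_1]\gtrsim\phi(r)\gamma$.*

*(ii) If $\Pi=2^{[K]}$, then $\mathcal L''\gtrsim\psi(r)\,\mathcal L$.*

*Proof.* See Appendix C.

*Remark 5.1.* Since $\psi(r)\to4$ as $r\to\infty$, the constant in Theorem 5.2(i) is sharp. For $r\ge1$, Theorems 5.2 and 5.3 also identify an extremal problem. No covariance, composite hypothesis or prior information makes synchrony more expensive, to first order, than it is for independent streams without prior information.

## 6. Generalization to other distributions

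We now assume (S) and $\alpha=\beta$. Define
$$
t^*\equiv\min\Big\{t\ge0:\ \max_{C\in\Pi}\sum_{A\in\Pi\setminus\{C\}}e^{-tI_{A,C}}\le\alpha\Big\},\qquad
\epsilon_\alpha\equiv2\alpha+\frac{\log6}{|\log\alpha|}.
$$
The next result is non-asymptotic.

**Theorem 6.1.** *Let $\alpha=\beta\le0.01$, and let $K$ and $\Pi$ be arbitrary.*

*(i) Under (P),*
$$
(1-\epsilon_\alpha)\,t^*\le\mathcal L\le\mathcal L''\le\lceil\kappa t^*\rceil,\qquad\text{where}\quad \kappa\equiv\max_{k\in[K]}\frac{I_k+J_k}{2b_k}.
$$

*(ii) Under (S), with arbitrary dependence across streams,*
$$
(1/2-\epsilon_\alpha)\,t^*\le\mathcal L\le\mathcal L''\le\lceil\kappa't^*\rceil,\qquad\text{where}\quad \kappa'\equiv\max_{A\ne C}\frac{I_{A,C}}{b_{A,C}}.
$$

*Proof.* See Appendix D.

The upper bound in (i) requires one linear optimization over $\Pi$. Let $\lambda_k(n)$ be the log-likelihood ratio of $f_k^1$ to $f_k^0$ after $n$ observations. The procedure stops at $N=\lceil\kappa t^*\rceil$ and selects
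$$
\mathbf D\in\arg\max_{A\in\Pi}\ \sum_{k\in A}\big(\lambda_k(N)-t^*(I_k-J_k)\big).\tag{6.1}
$$

For a Gaussian mean shift, $\kappa=4$. The constant $\kappa$ is sharp for every pair of densities.

**Theorem 6.2.** *Assume (P), with the same fixed pair $(f^0,f^1)$ in all streams. Let the streams be grouped in pairs, each known to contain exactly one signal. If $\alpha=\beta\to0$ and $r\to\infty$, then $\mathcal L''\sim\kappa\,\mathcal L$.*

*Proof.* See Appendix D.

*Remark 6.1.* No bound on the price can be free of both $K$ and the distributions. If $f^0$ and $f^1$ agree on a set of mass $1/2$, then $b_k\le\log2$, while $I_k$ can be arbitrarily large.

*Remark 6.2.* Theorem 6.1(i) extends to composite hypotheses $\mathcal P_k^i\ni f_k^i$, provided that $\int f\,(f_k^{1-i}/f_k^i)^{1/2}\le e^{-b_k}$ for all $f\in\mathcal P_k^i$. The lower bound applies to the simple subproblem, and the upper bound uses only this inequality. The condition holds for separated one-sided hypotheses in a one-parameter exponential family, with $f_k^0$ and $f_k^1$ the boundary densities.

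*Remark 6.3.* The quantity $t^*$ is often found by counting. Assume (P) with $I_k=I$ and $J_k=J$, and let the signals form a perfect matching of the complete bipartite graph on $m+m$ vertices. At most $m^j$ matchings differ from a given one in $j\ge2$ of its edges, and exactly $\binom m2$ do so for $j=2$. Hence $(I+J)\,t^*=\log m+\gamma/2+O(1)$.

## 7. Comparison with eliminating procedures

For independent streams, little is gained by observing a stream after its decision.

**Theorem 7.1.** *Assume (P) and $\alpha\le0.01$. For every $\chi\in\Delta(\alpha,\alpha)$, there is an eliminating procedure in $\Delta(3\alpha,3\alpha)$ whose decision times satisfy*
$$
\mathrm E_A[T_k^\circ]\le\mathrm E_A[T_k]+3\alpha\lceil\kappa t^*\rceil\qquad\text{for all }k\in[K],\ A\in\Pi .
$$
*Consequently, $\mathcal L^\circ(3\alpha,3\alpha)\le(1+9\kappa\alpha)\,\mathcal L(\alpha,\alpha)$.*

*Proof.* See Appendix E.

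For dependent streams, a decided stream may still be needed to cancel noise in the others. Since $\mathcal L^\circ\le\mathcal L''$, Theorem 5.2 bounds the resulting loss under (G). That bound is attained.

**Theorem 7.2.** *Let $\alpha=\beta\to0$ and $K=M\lceil\gamma\rceil$, where $M\in\mathbb N$ may depend on $\alpha$ in any way. There are problems satisfying (G), with simple hypotheses, for which $\mathcal L^\circ\gtrsim\psi(r)\,\mathcal L$.*

*Proof.* See Appendix E.

## 8. Conclusion and open problems

For Gaussian streams with known covariance, the largest possible price of synchrony is governed by the single number $r$. It is $\phi(r)$ under an individual parameter value, and $\psi(r)<4$ for worst-case times when $r\ge1$. Observing decided streams has little value under (P) with equal levels, but under dependence it can account for the entire gain.

Several questions remain. For $0<r<1$, our results place the largest worst-case price between $\psi(r)$ and $\phi(r)$ without determining it. We do not know whether Theorems 5.1 and 5.2 extend to an unknown covariance, or what the best constant is in place of $1/2$ in Theorem 6.1(ii). Finally, the Gaussian constructions are existence results. We have not optimized $\gamma_0(\epsilon)$, and the probabilities in (3.1) and (3.2) may be expensive to compute.

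## Appendix A

This appendix contains three supporting lemmas. Let $Z$ be standard Gaussian in $\mathbb R^K$. For measurable $g:\mathbb R^K\to[0,1]$ and $0<\rho\le1$, set
$$
\mathsf U_\rho g(x)=\mathrm E\big[g(\rho x+\sqrt{1-\rho^2}\,Z)\big],\qquad \|g\|_p=\mathrm E[g(Z)^p]^{1/p}.
$$
We have $\mathsf U_\rho\mathsf U_{\rho'}=\mathsf U_{\rho\rho'}$ and, by the Hermite expansion, $\operatorname{Var}\mathsf U_\rho g(Z)\le\rho^2\operatorname{Var}g(Z)$. If $p-1=\rho^2(q-1)$, then in every dimension
$$
\|\mathsf U_\rho g\|_q\le\|g\|_p\quad\text{when }1<p<q,\tag{A.1}
$$
$$
\|\mathsf U_\rho g\|_q\ge\|g\|_p\quad\text{when }q<0<p<1.\tag{A.2}
$$
These are the hypercontractive inequality of Nelson (1973) and the reverse inequality of Borell (1982).

**Lemma A.1.** *Assume (G). Let $0<\rho<1$, $\rho^2n\ge1$, $\Gamma\in\mathcal F(\lfloor\rho^2n\rfloor)$ and $z>0$. Set*
$$
d_{n,\rho}(\Gamma)\equiv\sqrt{(1-\rho^2)\,|\log Q_n(\Gamma)|}\in[0,\infty].
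$$

*(i) If $\mathrm P_\theta(\Gamma)\ge e^{-z^2}$, then $\mathrm P_\theta(d_{n,\rho}(\Gamma)\ge z+\rho v)\le e^{-v^2}$ for all $v>0$.*

*(ii) If $\mathrm P_\theta(\Gamma)\le e^{-z^2}$, then $\mathrm P_\theta(d_{n,\rho}(\Gamma)\le z-\rho v)\le e^{-v^2}$ for all $v>\rho z$.*

*(iii) $\operatorname{Var}_\theta Q_n(\Gamma)\le\rho^2\,\mathrm P_\theta(\Gamma)$.*

*Proof.* Let $m=\lfloor\rho^2n\rfloor$ and $N=\lceil n\rceil$. Under $\mathrm P_\theta$, the vectors
$$
Y=(m\Sigma)^{-1/2}(S(m)-m\theta),\qquad Z=(N\Sigma)^{-1/2}(S(N)-N\theta)
$$
are jointly Gaussian and standard, with cross-covariance $\rho'\,\mathrm{Id}$, where $\rho'=\sqrt{m/N}\le\rho$. Write $\mathrm P_\theta(\Gamma\mid S(m))=g_0(Y)$. Since $S(N)-S(m)$ is independent of $\mathcal F(m)$,
$$
Q_n(\Gamma)=\mathsf U_{\rho'}g_0(Z)=\mathsf U_\rho g(Z),\qquad g\equiv\mathsf U_{\rho'/\rho}\,g_0 .
$$
Here $0\le g\le1$ and $\mathrm E[g(Z)]=\mathrm P_\theta(\Gamma)$, which gives (iii).

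Let $\sigma^2=1-\rho^2$. Put $w=z+\rho v$ in case (i) and $w=z-\rho v$ in case (ii). We may assume $w>0$, since the case $w<0$ is trivial and the case $w=0$ follows by letting $v\uparrow z/\rho$. Set
$$
\eta=e^{-w^2/\sigma^2},\qquad p=\frac{\sigma^2z}{w},\qquad q=\frac{\sigma^2(z-w)}{\rho^2w},
$$
so that $p-1=\rho^2(q-1)$.

In case (i), $q<0<p<1$ and $\|g\|_p^p\ge\mathrm E[g(Z)]\ge e^{-z^2}$. In case (ii), $w<\sigma^2z$, so $1<p<q$ and $\|g\|_p^p\le e^{-z^2}$. By (A.2) and (A.1) respectively, $\mathrm E_\theta[Q_n(\Gamma)^q]\le e^{-z^2q/p}$.

In both cases the event in question is $\{Q_n(\Gamma)^q\ge\eta^q\}$. By Markov's inequality its probability is at most
$$
\exp\Big\{-q\Big(\frac{z^2}{p}-\frac{w^2}{\sigma^2}\Big)\Big\}=\exp\Big\{-\frac{(z-w)^2}{\rho^2}\Big\}=e^{-v^2}.\qquad\square
$$

**Lemma A.2.** *Let $\alpha\le0.01$. If $P(\Gamma)\ge1-2\alpha$ and $P'(\Gamma)=p\le3\alpha$, then $\mathrm{KL}(P\|P')\ge(1-\epsilon_\alpha)\log(3/p)$.*

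*Proof.* Put $x=\log(3/p)\ge|\log\alpha|$. By the data-processing inequality,
$$
\mathrm{KL}(P\|P')\ge(1-2\alpha)\log(1/p)-\log2\ge(1-2\alpha)x-\log6\ge(1-\epsilon_\alpha)x.\qquad\square
$$

**Lemma A.3.** *Assume (S), and consider a synchronous procedure in $\Delta(\alpha,\alpha)$ with stopping time $T$. Let $N\in\mathbb N$ and*
$$
\Lambda_A=\sum_{C\ne A}\frac{d\mathrm P_C}{d\mathrm P_A}(\mathcal F(N)),\qquad e_A=\sum_{C\ne A}\mathrm P_C(\mathbf D=A).
$$
*For every $A\in\Pi$ and $x>0$,*
$$
\mathrm P_A(T\le N)\le2\alpha+\mathrm P_A(\Lambda_A<x)+e_A/x .
$$
*Moreover, $e_A\le2\alpha$ for some $A\in\Pi$.*

*Proof.* The first claim follows from $\mathrm P_A(T\le N,\mathbf D\ne A)\le2\alpha$ and $\mathrm E_A[\Lambda_A;\,T\le N,\mathbf D=A]\le e_A$. The second follows from $\sum_Ae_A\le2\alpha|\Pi|$. $\square$

## Appendix B

This appendix proves the results of Section 4. In the first two proofs, "large" means large in terms of $\delta$ alone. We fix $\theta$, write $A=A(\theta)$ and $z_0=\sqrt{\log(4/\delta)}$, and take $\gamma$ so large that $\alpha+\beta\le\delta/4$.

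*Proof of Proposition 4.1.* We bound the type-I error rate. The argument for type II is the same.

Let $\tau$ be the time of the first type-I error of $\chi$. Set $F_0=\{\tau\le n_0\}$, $F_m=\{n_{m-1}<\tau\le n_m\}$ for $m\ge1$, and $p_m=\mathrm P_\theta(F_m)$. Then $\sum_mp_m\le\alpha\le e^{-\gamma}$.

Suppose that (3.1) holds with $k\notin A$ and $i=1$. Then
$$
\sum_{l=h}^jQ_{n_j}(F_{j-l})=Q_{n_j}(\tau\le n_{j-h})\ge\eta_h .
$$
The sequence $\eta_l$ is decreasing, and $\eta_l\ge e^{-(1-\delta)^2\gamma}\ge2\alpha$ for large $\gamma$. Also, $\sum_l1/(4l^2)<1/2$. Hence some $l$ satisfies $Q_{n_j}(F_{j-l})\ge p_{j-l}+\eta_l/(4l^2)$. The type-I error rate of $\hat\chi$ is therefore at most
$$
\sum_{m\ge0}\sum_{l\ge1}\mathrm P_\theta\Big(Q_{n_{m+l}}(F_m)\ge p_m+\frac{\eta_l}{4l^2}\Big).\tag{B.1}
$$
It suffices to bound each inner sum by $p_m$. This is clear if $p_m=0$. Otherwise, write $p_m=e^{-z^2}$, where $z\ge\sqrt\gamma$, and let $a=\delta(1-\rho_1)/2$.

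For $l\le z^3$ and large $z$, the event in (B.1) implies
$$
d_{n_{m+l},\rho_l}(F_m)\le(1-\delta)(1-\rho_l)z+\sqrt{\log(4z^6)}\le(1-\rho_l)z-az\le z-\rho_l(1+a)z .
$$
By Lemma A.1(ii), its probability is at most $p_me^{-2az^2}$.

For $l>z^3$, we use Chebyshev's inequality, Lemma A.1(iii) and $\eta_l\ge e^{-z^2}$. The probability is then at most $16l^4e^{2z^2}(1+\delta)^{-l}p_m$.

Thus the inner sum is at most
$$
p_m\Big(z^3e^{-2az^2}+16e^{2z^2}\sum_{l>z^3}l^4(1+\delta)^{-l}\Big).
$$
The factor in parentheses tends to $0$ as $z\to\infty$. This proves the error control.

For (4.1), note that $s\ge1$. Let $n_m$ be the smallest grid point not less than $s$, so that $n_m\le(1+\delta)s$. The event $\Gamma=\{T_k\le n_m,\ D_k=\mathbf 1\{k\in A\}\}$ has probability at least $\delta/4=e^{-z_0^2}$. Take $\gamma$ so large that $z_0\le\delta(1-\rho_1)\sqrt\gamma$.

If $h\ge1$ and $\hat T_k>\lceil n_{m+h}\rceil$, then (3.1) fails at $j=m+h$, and so
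$$
d_{n_{m+h},\rho_h}(\Gamma)>(1-\delta)(1-\rho_h)\sqrt\gamma\ge z_0+(1-2\delta)(1-\rho_h)\sqrt\gamma .
$$
By Lemma A.1(i),
$$
\mathrm P_\theta(\hat T_k>n_{m+h}+1)\le\exp\{-(1-2\delta)^2\gamma\,(\rho_h^{-1}-1)^2\}.
$$
Given $u>0$, take the smallest $h$ with $\rho_h^{-1}\ge1+u$. Then $n_{m+h}\le(1+\delta)^2(1+u)^2s$, and (4.1) follows. $\square$

*Proof of Proposition 4.2.* Let $A_k=A\cap[k-1]$ and $i_k=\mathbf 1\{k\in A\}$. Define the right and wrong events
$$
R_k=\Gamma_k^{i_k}(A_k),\qquad W_k=\Gamma_k^{1-i_k}(A_k),\qquad w_k=\mathrm P_\theta(W_k).
$$
The events $W_k$, $k\notin A$, are disjoint, and each implies a type-I error of $\chi$. The same holds for $k\in A$ and type-II errors. Hence
$$
\sum_{k\notin A}w_k\le\alpha,\qquad\sum_{k\in A}w_k\le\beta.\tag{B.2}
$$
The event $R_k$ occurs whenever $T_k\le s_k$ and $\chi$ makes no error. Hence $\mathrm P_\theta(R_k)\ge e^{-z_0^2}$.

Let $\rho=[(1+2\delta)(1+c)]^{-1}\ge2/5$, and write $d=d_{m_k,\rho}$. Condition (3.2) reads $d(\Gamma_k^i(B))\le c\,d(\Gamma_k^{1-i}(B))$. We claim that
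$$
\mathrm P_\theta\big(d(W_k)\le c\,d(R_k)\big)\le2w_k^{(1+\delta)^2},\tag{B.3}
$$
$$
\mathrm P_\theta\big(d(R_k)\ge c\,d(W_k)\big)\le2w_k^{(1+\delta)^2c^2}.\tag{B.4}
$$
If $w_k=0$, then $d(W_k)=\infty$ and $d(R_k)<\infty$ almost surely, and both claims hold. Otherwise, write $w_k=e^{-z^2}$, where $z\ge\sqrt\gamma$.

For $y\in\{c,1\}$, put $v=(1+\delta)yz$. Since $c\ge2/3$, we have $c>1/(1+c)$, and so $v>\rho z$. For large $\gamma$ we also have $z_0\le\rho\delta yz$. By Lemma A.1(i) and (ii), outside an event of probability $2e^{-v^2}$,
$$
d(R_k)<\frac{y}{1+c}\,z,\qquad d(W_k)>\frac{1+c-y}{1+c}\,z .
$$
The choice $y=1$ gives (B.3), and the choice $y=c$ gives (B.4).

Suppose now that $k$ is the smallest index at which the pass makes a type-I error. The set $B$ used at step $k$ is then contained in $A_k$, even if earlier signals were missed. By monotonicity, $\Gamma_k^1(B)\subseteq W_k$ and $\Gamma_k^0(B)\supseteq R_k$. Therefore
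$$
d(W_k)\le d(\Gamma_k^1(B))\le c\,d(\Gamma_k^0(B))\le c\,d(R_k).
$$
By (B.2) and (B.3), the type-I error rate is at most $2e^{-2\delta\gamma}\alpha\le\alpha/2$.

At the first type-II error we have $B\supseteq A_k$, so that $\Gamma_k^0(B)\subseteq W_k$ and $\Gamma_k^1(B)\supseteq R_k$. The same argument gives the bound $\beta/2$.

Finally, let $c^2=r/(1+r)\ge1/2$. If $d(R_k)<c\,d(W_k)$ for every $k$, then by induction the pass selects $i_k$ at every step. By (B.4), Hölder's inequality and (B.2), it is abandoned with probability at most
$$
2e^{-2\delta c^2\gamma}\sum_kw_k^{c^2}\le2e^{-\delta\gamma}K^{1-c^2}(2e^{-\gamma})^{c^2}\le4e^{-\delta\gamma}.
$$
The last step uses $(1-c^2)\log K=c^2\gamma$. $\square$

*Proof of Proposition 4.3.* Generate in advance independent i.i.d. sequences from each $f_k^0$ and $f_k^1$. Let $\chi^A$ be the run of $\chi$ in which a decided stream $k$ is continued with the sequence from $f_k^{\mathbf 1\{k\in A\}}$, whatever the decision was.

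Under $\mathrm P_A$, each input vector of this run has conditional density $f_A$ given the past inputs and the randomization of $\chi$. So $\chi^A$ has the same law as $\chi$.

The runs $\chi^A$ and $\chi^\circ$ coincide up to and including the first time at which a decision disagrees with $A$. Hence, pathwise,
$$
\{\mathbf D^\circ=A\}=\{\mathbf D^A=A\},\tag{B.5}
$$
and $\mathbf T^\circ=\mathbf T^A$ on this event. $\square$

## Appendix C

This appendix proves the results of Section 5. By Markov's inequality, $\mathrm E_\theta[T_k]\le t$ implies
$$
\mathrm P_\theta\big(T_k\le(1+\delta)t\big)\ge\delta/2.\tag{C.1}
$$
In the first three proofs, $\delta$ is taken small in terms of $\epsilon$, and then $\gamma$ is taken large.

*Proof of Theorem 5.1.* Let $\hat\chi$ be the smoothed procedure. Suppose that $\mathrm P_\theta(T_k\le s)\ge\delta/2$ for all $k\in B$. Let $V$ be the smallest $u\ge0$ such that $\max_{k\in B}\hat T_k\le(1+\delta)^2(1+u)^2s+1$, and let $\gamma'=(1-2\delta)^2\gamma$. By (4.1),
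$$
\mathrm E_\theta[V^2]\le\int_0^\infty\min\{1,|B|e^{-\gamma'x}\}\,dx=\frac{1+\log|B|}{\gamma'} .
$$
Minkowski's inequality gives
$$
\mathrm E_\theta\Big[\max_{k\in B}\hat T_k\Big]\le\Big(\frac{(1+\delta)(1+\gamma^{-1/2})}{1-2\delta}\Big)^2\phi\Big(\frac{\log|B|}{\gamma}\Big)s+1.\tag{C.2}
$$
By (C.1), we may take $s=(1+\delta)\max_{k\in B}\mathrm E_\theta[T_k]$ whenever this is finite. The synchronous procedure announces the decisions of $\hat\chi$ at time $\max_k\hat T_k$. $\square$

*Proof of Corollary 5.1.1.* For the first inequality, smooth a procedure that attains $\mathcal M$, and use (C.2) with $s=\mathcal M$ and $B=\{k\}$.

For the second, smooth a procedure whose expected decision times are at most $(1+\delta)\mathcal L$. By (C.1) and (4.1) with $u=\delta$, each stream is decided by time $m=\lfloor(1+\delta)^6\mathcal L+1\rfloor$ with probability at least $1/2$. Announce at time $m$ the decisions made so far, and abstain in the other streams. $\square$

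*Proof of Theorem 5.2.* (i) Relabel the streams so that $t_1\le\dots\le t_K$, and set $s_k=(1+\delta)t_k$. By (C.1) and Proposition 4.2, the pass with $c=1$ belongs to $\Delta(\alpha,\beta)$. It decides stream $k$ at time $\lceil4(1+2\delta)^2(1+\delta)t_k\rceil$, and decisions may always be postponed. For the bound on $\mathcal L''$, choose $\chi$ with $\max_kt_k\le(1+\delta)\mathcal L$ and postpone all decisions to the last one.

(ii) With the same $\chi$, set $s_k=s=(1+\delta)^2\mathcal L$ for all $k$. Run the pass with $c^2=r/(1+r)$, and announce its decisions if it is completed. Otherwise, discard them and run the pass with $c=1$.

By Proposition 4.2, this synchronous procedure belongs to $\Delta(\alpha,\beta)$. Since $(1+c)^2=\psi(r)$, its expected time is at most
$$
(1+2\delta)^2\big(\psi(r)+16e^{-\delta\gamma}\big)s+1.\qquad\square
$$

*Proof of Theorem 5.3.* Here $I_k=J_k=1$. Wald's sequential probability ratio test (SPRT) with continuation interval $(-b,a)$ has error probabilities at most $e^{-a}$ and $e^{-b}$. Its expected time is at most $a+O(1)$ for a signal and $b+O(1)$ otherwise.

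In (i), applying this test in each stream with $a=\gamma+\log K$ and $b=\gamma$ gives the stated procedure. In (ii), the choice $a=b=\gamma+\log K$ gives $\mathcal L\lesssim\gamma+\log K$.

For the lower bounds we use Lemma A.3. Fix $\delta\in(0,1)$, and write $y=\sqrt N$ and $\omega=\gamma^{1/4}$. For $A=\emptyset$ in (i), and for every $A$ in (ii), all sets that differ from $A$ in one stream belong to $\Pi$. Hence
$$
\log\Lambda_A\ge-N+\sqrt{2N}\max_{k\in[K]}Z_k,
$$
where the $Z_k$ are independent and standard Gaussian under $\mathrm P_A$. The variables $\max_{k\le K}Z_k-\sqrt{2\log K}$, $K\ge1$, form a tight family. So, with probability tending to $1$,
$$
\log\Lambda_A\ge-y^2+2y\big(\sqrt{\log K}-\omega\big).\tag{C.3}
$$

(i) Take $N=\lfloor(\sqrt{\log K}+(1-\delta)\sqrt\gamma)^2\rfloor$. Since $r$ is bounded, the right side of (C.3) is $\log K-(1-\delta)^2\gamma-o(\gamma)$. Also, $e_\emptyset\le K\alpha$. Lemma A.3 with $x=Ke^{-(1-\delta)\gamma}$ gives $\mathrm P_\emptyset(T\le N)\to0$. Thus $\mathrm E_\emptyset[T]\gtrsim N$, and we let $\delta\to0$.

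(ii) Put $Y=\sqrt{\log K}+\sqrt{\log K+\gamma}$, so that $Y(Y-2\sqrt{\log K})=\gamma$. Take $N=\lfloor(1-\delta)^2Y^2\rfloor$. Eventually $y+2\omega\le Y$, and the right side of (C.3) is then at least
$$
-y\big(Y-2\sqrt{\log K}\big)\ge-(1-\delta)\gamma .
$$
Apply Lemma A.3 with $x=e^{-(1-\delta)\gamma}$ and a set $A$ such that $e_A\le2\alpha$. This gives $\mathrm P_A(T\le N)\to0$. Letting $\delta\to0$, we obtain
$$
\mathcal L''\gtrsim\big(\sqrt{\log K}+\sqrt{\log K+\gamma}\big)^2=\psi(r)(\gamma+\log K).\tag{C.4}
$$
This completes the proof. $\square$

## Appendix D

This appendix proves the results of Section 6.

*Proof of Theorem 6.1.* **Upper bounds.** Under (P), let $u_k=\lambda_k(N)-t^*(I_k-J_k)$. Since $Nb_k\ge t^*(I_k+J_k)/2$,
$$
\mathrm E_C[e^{u_k/2}]\le e^{-t^*I_k}\quad(k\notin C),\qquad
\mathrm E_C[e^{-u_k/2}]\le e^{-t^*J_k}\quad(k\in C).
$$
Rule (6.1) selects $A$ only if $\sum_{k\in A\setminus C}u_k\ge\sum_{k\in C\setminus A}u_k$. By independence and Markov's inequality, $\mathrm P_C(\mathbf D=A)\le e^{-t^*I_{A,C}}$. Summing over $A\ne C$ gives $\mathrm P_C(\mathbf D\ne C)\le\alpha$.

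Under (S), maximum likelihood at time $N=\lceil\kappa't^*\rceil$ satisfies $\mathrm P_C(\mathbf D=A)\le e^{-Nb_{A,C}}\le e^{-t^*I_{A,C}}$, with the same conclusion.

For the lower bounds, let $\chi\in\Delta(\alpha,\alpha)$ satisfy $\mathrm E_A[T_k]\le t<\infty$ for all $A$ and $k$.

**Lower bound in (i).** Fix $C\in\Pi$ and set $p_A=\mathrm P_C(\mathbf D^\circ=A)$. By Proposition 4.3, $p_C\ge1-2\alpha$. Hence $\sum_{A\ne C}p_A\le2\alpha$.

Consider the randomization of $\chi$ together with the input sequence of the run $\chi^A$ from Appendix B. Given the past, an input coordinate has different laws under $\mathrm P_A$ and $\mathrm P_C$ only if its stream lies in $A\triangle C$ and is undecided. By the chain rule, the Kullback–Leibler divergence between the two laws of the run is
$$
\sum_{k\in A\setminus C}I_k\,\mathrm E_A[T_k]+\sum_{k\in C\setminus A}J_k\,\mathrm E_A[T_k]\le tI_{A,C}.
$$
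The event $\{\mathbf D^A=A\}$ has probability at least $1-2\alpha$ under $\mathrm P_A$. By (B.5), it has probability $p_A$ under $\mathrm P_C$. Lemma A.2 gives
$$
\sum_{A\ne C}\exp\Big\{-\frac{tI_{A,C}}{1-\epsilon_\alpha}\Big\}\le\sum_{A\ne C}\frac{p_A}{3}\le\alpha .
$$
Since $C$ is arbitrary, $t\ge(1-\epsilon_\alpha)t^*$.

**Lower bound in (ii).** Choose $C$ such that $\sum_{A\ne C}e^{-t^*I_{A,C}}=\alpha$. Define a probability on $\Pi$ by $\pi(C)=1-\alpha$ and $\pi(A)=e^{-t^*I_{A,C}}$ for $A\ne C$. Let $\pi_k(A)$ be the $\pi$-probability of agreeing with $A$ in stream $k$, given agreement in the streams $1,\dots,k-1$. Then $\pi(A)=\prod_k\pi_k(A)$.

Stop $\chi$ at an independent time $s$, uniform on $\{0,\dots,\lceil t^*\rceil-1\}$. Then
$$
\mathrm E[s]\le t^*/2,\qquad\mathrm P_A(T_k>s)\le t/t^* .
$$
Build a random set $\hat A$ in the order $k=1,\dots,K$. If $T_k\le s$, use the decision $D_k$. Otherwise, draw the status of stream $k$ from $\pi$ conditioned on the statuses already chosen, or choose it arbitrarily if that condition has probability zero.

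Let $\Gamma_A$ be the event that all decisions made by time $s$ agree with $A$. Then
$$
p_A\equiv\mathrm P_C(\hat A=A)=\mathrm E_C\Big[\prod_{k:\,T_k>s}\pi_k(A);\ \Gamma_A\Big].
$$
In particular, $p_C\ge(1-2\alpha)(1-\alpha)$, and so $\sum_{A\ne C}p_A\le3\alpha$.

For $A\ne C$, consider two laws of $(s,\xi,X(1),\dots,X(s),\zeta_1,\dots,\zeta_K)$.

- Under $P$, the data come from $\mathrm P_A$ and every $\zeta_k$ equals $1$.
- Under $P'$, the data come from $\mathrm P_C$ and $\zeta_k=1$ if $T_k\le s$. The other $\zeta_k$ are conditionally independent Bernoulli variables with means $\pi_k(A)$.

The event $\Gamma_A\cap\{\zeta_1=\dots=\zeta_K=1\}$ has probability at least $1-2\alpha$ under $P$, and $p_A$ under $P'$. Moreover,
$$
\mathrm{KL}(P\|P')=\mathrm E[s]\,I_{A,C}+\sum_k|\log\pi_k(A)|\,\mathrm P_A(T_k>s)\le(t^*/2+t)\,I_{A,C}.
$$
Put $t'=(t^*/2+t)/(1-\epsilon_\alpha)$. By Lemma A.2, $\sum_{A\ne C}e^{-t'I_{A,C}}\le\alpha$. By the choice of $C$, this forces $t'\ge t^*$, which is the claim. $\square$

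*Proof of Theorem 6.2.* Let $M=K/2$, and drop the index from $I_k$, $J_k$ and $b_k$. In each pair, the log-likelihood ratio $\ell(n)$ of the true assignment to the swapped one is a random walk with drift $I+J$. Its law does not depend on $A$. An SPRT in each pair, with thresholds $\pm(\gamma+\log M)$, gives
$$
\mathcal L\lesssim\frac{\gamma+\log M}{I+J}\sim\frac{\log M}{I+J}.
$$

Let $\varphi(u)=\int(f^1)^u(f^0)^{1-u}$. By the Cauchy–Schwarz inequality, $\mathrm E_A[e^{-u\ell(1)}]=\varphi(u)\varphi(1-u)$ is smallest at $u=1/2$, where it equals $e^{-2b}$. By Chernoff (1952, Theorem 1), this minimum is the limit of $\mathrm P_A(\ell(N)\le0)^{1/N}$.

Take $N=\lfloor(1-\delta)\log M/(2b)\rfloor$, with $\delta\in(0,1)$. With probability tending to $1$, one of the $M$ independent pairs has $\ell(N)\le0$, and then $\Lambda_A\ge1$. Lemma A.3 with $x=1$ gives $\mathcal L''\gtrsim N$.

Letting $\delta\to0$ yields $\mathcal L''\gtrsim\kappa\mathcal L$. The reverse relation follows from Theorem 6.1(i). $\square$

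## Appendix E

This appendix proves the results of Section 7.

*Proof of Theorem 7.1.* Truncate $\chi$ at $N=\lceil\kappa t^*\rceil$, and decide the remaining streams by (6.1). The truncated procedure stops by time $N$ on every input. Under each $\mathrm P_A$, it makes an error with probability at most $3\alpha$.

Now apply imputation. By Proposition 4.3, the resulting procedure also makes an error with probability at most $3\alpha$, and
$$
\mathrm E_A[T_k^\circ]\le\mathrm E_A[T_k^\circ;\,\mathbf D^\circ=A]+3\alpha N\le\mathrm E_A[T_k]+3\alpha N .
$$
Finally, $\epsilon_\alpha\le1/2$, $\mathcal L\ge1$ and, by Jensen's inequality, $\kappa\ge2$. So Theorem 6.1(i) gives $N\le2\kappa\mathcal L+1\le3\kappa\mathcal L$. $\square$

*Proof of Theorem 7.2.* **The problem.** Divide the streams into $M$ blocks of size $\lceil\gamma\rceil$. Let $G$ be the $K\times M$ matrix whose columns are the block indicators, scaled to unit length. The parameter is $\theta=\sqrt2\,Ga$ with $a\in\{0,1\}^M$. The signals are the streams in the blocks with $a_j=1$.

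Choose an $M\times K$ matrix $H$ such that $HG=\mathrm{Id}$, all $M\times M$ minors of $H$ are nonzero, and each row has squared length at most $1+1/\gamma$. The matrix $(H_0G)^{-1}H_0$ has these properties for a generic $H_0$ close to $G^\top$. Let $V$ be the orthogonal projection onto $\ker H$. Set $\Sigma=\mathrm{Id}+\nu V$, where $\nu>0$ is chosen below.

**Asynchronous procedures.** For every $\nu$, we have $HX(n)\sim N(\sqrt2\,a,HH^\top)$. Decide block $j$ by an SPRT on the $j$th coordinate, with thresholds $\pm(\gamma+\log M)$. This gives $\mathcal L\lesssim\gamma+\log M$.

**Eliminating procedures.** Let $B$ be a set of at most $K-M$ streams. A vector supported on $B$ and annihilated by $V$ lies in the row space of $H$ and has at least $M$ zero entries, so it is zero. Hence the principal submatrix $V_{BB}$ is positive definite. Consequently,
$$
\mathrm{KL}\big(N(\theta_B,\Sigma_{BB})\,\|\,N(0,\Sigma_{BB})\big)\le C_0/\nu
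$$
for all $\theta$ and all such $B$, where $C_0$ does not depend on $\nu$.

Let $\chi\in\Delta(\alpha,\alpha)$ be eliminating, and let $t$ be its largest expected decision time. We may assume $t\le4(\gamma+\log M)$, since otherwise there is nothing to prove. Let $T'$ be the $M$th smallest decision time. After $T'$, at most $K-M$ streams are observed. Also, at least $K-M$ decision times are at least $T'$, so that
$$
\mathrm E_\theta[T']\le\frac{K}{K-M}\,t\sim t .
$$

Define a synchronous procedure that stops at $T'$ and obtains the remaining decisions by continuing $\chi$ on simulated $N(0,\Sigma)$ data. If this continuation never ends, the decisions are arbitrary.

By the chain rule, the divergence of the true run from the simulated run is at most $C_0Kt/\nu$. By Pinsker's inequality, we can fix $\nu$, independently of $\chi$, so that their total variation distance is at most $\alpha$. The true run ends almost surely, so the synchronous procedure belongs to $\Delta(2\alpha,2\alpha)$.

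The data $X(n)$ can be generated from i.i.d. vectors $X'(n)\sim N(\sqrt2\,a,\mathrm{Id})$ in $\mathbb R^M$, by adding to $GX'(n)$ independent centered Gaussian noise with covariance $\Sigma-GG^\top$. We have therefore obtained a synchronous procedure at levels $2\alpha$ for the problem of Theorem 5.3(ii) with $M$ streams. By (C.4),
$$
t\gtrsim\psi\Big(\frac{\log M}{\gamma}\Big)(\gamma+\log M).
$$
The claim follows because $\psi$ is uniformly continuous and $r-(\log M)/\gamma\to0$. $\square$
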